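# A Short Convergence Proof for Slow-Fast Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Slow-fast decentralized learning trains a shared and a personalized parameter block at different learning rates. The analysis of GeoSF (Anonymous, 2026) obtains an $\mathcal O(1/\sqrt T)$ rate for this scheme by solving a recursion for local drift, solving another for consensus error, and absorbing both into a descent inequality. We give a short, self-contained proof that unrolls neither recursion. In a mean-square norm over the whole trajectory, the triangle inequality bounds drift and consensus error together. The resulting gradient term then cancels against a negative square in the descent inequality. We recover every term of the original bound, with explicit constants and under weaker stepsize conditions. The mixing matrices may depend on the iterates.

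## 1 Introduction

In decentralized federated learning with partial personalization, clients take several local gradient steps and then average some of their parameters with their neighbors. GeoSF (Anonymous, 2026) calls the averaged parameters *slow* and the others *fast*. Its main theorem tracks the learning rate, smoothness, and noise of each block separately. Only the slow block pays for the spectral gap of the network.

The original proof uses four lemmas, four separate descent estimates, and several nested stepsize conditions. Much of this work comes from expressing every error through the gradient at the start of the round. The drift bound then involves the consensus error, and the consensus bound involves the drift. We ask two questions: **1)** Can both errors be bounded at once? **2)** Can this be done without losing the separate dependence on the two blocks?

The answer to both is yes. We express the errors through the gradients that the algorithm actually uses, and we average over time before estimating anything. Our contributions are as follows:

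- We replace the drift and consensus lemmas by one inequality, Lemma 2. It needs no smoothness, unbiasedness, diversity bound, or stepsize condition.
- We deduce the full convergence theorem, with absolute constants $2,3,4,8$, and verify that the original stepsize conditions imply ours.
- We make the scope of the theorem precise. Like the original proof, ours concerns a fixed partition with a local fast block. Appendix B shows that the bound is false if the fast block is also averaged at a fixed interval.

## 2 Related Work

**Partial personalization.** The two-block assumptions and stationarity measures come from Pillutla et al. (2022). Shi et al. (2023) treat decentralized alternating updates. Chen et al. (2023) sharpen the server-based analysis, allowing partial participation but using one smoothness constant and equal effective learning rates. Their proof has six lemmas, including an unrolled drift recursion. The closest work is Anonymous (2026), whose Theorem 1, restated there as Theorem 2, is the result we reprove.

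**Decentralized SGD.** For a single block, Li et al. (2019) handle local updates through sums of norms of matrix products, and Koloskova et al. (2020) unroll a consensus recursion. Takezawa et al. (2026) refine the dependence on the spectrum. These works have sharper higher-order noise terms than the theorem considered here, but do not give its two-block bound.

**Proof techniques.** Our ingredients are known. Trajectory norms underlie the small-gain analysis of Nedić et al. (2017), and square-summed error estimates appear in Xu et al. (2015). Polarizing the descent term is standard (Lian et al., 2017). Describing consensus and personalization by a projection follows the subspace viewpoint of Nassif et al. (2020). The consensus part of Lemma 2 corresponds to Eq. (18) of Anonymous (2026), obtained there by expanding matrix powers. Our contribution is a combination of these ideas that makes the drift recursion and its coupling to consensus unnecessary.

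## 3 Methodology

There are $M$ clients. Client $m$ has parameters $\theta_m=(\theta_m^s,\theta_m^f)$ and objective $F_m$. The function $F(\Theta)=\frac1M\sum_mF_m(\theta_m)$ is bounded below by $F^\star$. Throughout, $b\in\{s,f\}$ denotes a block. Omitting the index $m$ means stacking over clients, and $M\times M$ matrices act on that index.

### 3.1 Slow-Fast Updates

Round $t$ consists of $K\ge1$ simultaneous stochastic gradient steps, followed by mixing of the slow block:

$$
\Theta^{b,t}_{k+1}=\Theta^{b,t}_k-\eta_b\,g^{b,t}_k\quad(0\le k<K),\qquad
\Theta^{s,t+1}_0=W^t\Theta^{s,t}_K,\qquad \Theta^{f,t+1}_0=\Theta^{f,t}_K. \tag{1}
$$

The initial point is deterministic, and all clients start with the same slow parameters. Each $W^t$ is doubly stochastic and satisfies $\|W^t-P\|_2\le\lambda<1$, where $P=\frac1M\mathbf 1\mathbf 1^\top$. It may depend on everything computed before it is applied. Eq. (1) is the process analyzed in Appendix D of Anonymous (2026); see Eqs. (13) and (17) and Sec. D.4 there.

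### 3.2 One Description for Both Blocks

We regard the fast block as being mixed by the identity. Set $h_b=K\eta_b$ and

$$
(W_s^t,P_s,\lambda_s,M_s)=(W^t,P,\lambda,M),\qquad (W_f^t,P_f,\lambda_f,M_f)=(I,I,0,1).
$$

For both blocks, $P_b$ is an orthogonal projection and

$$
\Theta_0^{b,t+1}=W_b^t\Theta_K^{b,t},\qquad P_bW_b^t=W_b^tP_b=P_b,\qquad \|W_b^t-P_b\|_2\le\lambda_b. \tag{2}
$$

The reference point $\bar\Theta^t$ has blocks $\bar\Theta^{b,t}=P_b\Theta_0^{b,t}$. Its $m$-th entry is $(\bar\theta^{s,t},\theta_m^{f,t})$, the average slow block paired with the client's own fast block.

### 3.3 Trajectory Norm

For a stack $Z=(z_m)$, and for a random array of stacks $(Z_k^t)$, define

$$
\|Z\|_M^2=\frac1M\sum_{m=1}^M\|z_m\|^2,\qquad
\|Z\|_{\mathcal T}^2=\frac1{TK}\sum_{t=0}^{T-1}\sum_{k=0}^{K-1}\mathbb E\|Z_k^t\|_M^2 .
$$

Both norms come from inner products, and $P_b$ is an orthogonal projection for each. An array indexed only by $t$, such as $\bar\Theta$, $\Theta_0$, or $\Theta_K$, is treated as constant in $k$. We write $G_b(Z)=(\nabla_bF_m(z_m))_m$ for the stack of partial gradients.

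## 4 Theoretical Analysis

**Assumption 1 (Block Smoothness).** *Every $F_m$ is continuously differentiable. The map $\nabla_sF_m$ has Lipschitz constant $L_s$ in the slow block and $L_{sf}$ in the fast block. The map $\nabla_fF_m$ has Lipschitz constant $L_f$ in the fast block and $L_{fs}$ in the slow block. These constants are positive, and $\chi=\max\{L_{sf},L_{fs}\}/\sqrt{L_sL_f}$.*

**Assumption 2 (Bounded Variance).** *Let $\xi_k^{b,t}=g_k^{b,t}-G_b(\Theta_k^t)$. Given the history before step $(t,k)$, the noises have mean zero and are independent across clients. Also, $\mathbb E\|\xi_{m,k}^{b,t}\|^2\le\sigma_b^2$.*

**Assumption 3 (Slow Gradient Diversity).** *For at least one of the choices $Z=\Theta_0$ and $Z=\bar\Theta$, we have $\|(I-P)G_s(Z^t)\|_M^2\le\sigma_g^2$ for every $t$.*

These are the assumptions of Anonymous (2026), where independence is invoked in Lemma 2 and diversity is written for $Z=\Theta_0$. Allowing $Z=\bar\Theta$ also covers the usual formulation at a common shared parameter. By induction on the steps, Assumptions 1 and 2 give finite second moments for all iterates and gradients.

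Define

$$
w_s=h_sL_s^2+h_fL_{fs}^2,\qquad w_f=h_fL_f^2+h_sL_{sf}^2,\qquad r_b=\frac{2h_bw_b}{(1-\lambda_b)^2}.
$$

**Theorem 1.** *Let Assumptions 1–3 hold. Run Eq. (1) with $\eta_b=a_b/(L_bK\sqrt T)$, where $a_s,a_f>0$ are such that*

$$
(1+\chi)L_bh_b\le\tfrac14\quad\text{and}\quad r_b\le\tfrac14\qquad(b=s,f). \tag{3}
$$

*Put $\Delta=F(\bar\Theta^0)-F^\star$ and*

$$
\Delta^{s,t}=\Big\|\frac1M\sum_m\nabla_sF_m(\bar\theta^{s,t},\theta_m^{f,t})\Big\|^2,\qquad
\Delta^{f,t}=\frac1M\sum_m\big\|\nabla_fF_m(\bar\theta^{s,t},\theta_m^{f,t})\big\|^2 .
$$

*Then*

$$
\frac1T\sum_{t=0}^{T-1}\Big(\frac{a_s}{L_s}\mathbb E[\Delta^{s,t}]+\frac{a_f}{L_f}\mathbb E[\Delta^{f,t}]\Big)
\le\frac{2\Delta}{\sqrt T}+\frac{3\Gamma_1}{\sqrt T}+\frac{4\Gamma_2}{T}+\frac{8\Gamma_3}{(1-\lambda)^2T}, \tag{4}
$$

*where*

$$
\Gamma_1=(1+\chi^2)\Big(\frac{a_s^2\sigma_s^2}{L_sKM}+\frac{a_f^2\sigma_f^2}{L_fK}\Big),\qquad
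\Gamma_2=\Gamma_3+\frac{a_f^3+\chi^2a_sa_f^2}{L_f}\,\sigma_f^2,\qquad
\Gamma_3=\frac{a_s^3+\chi^2a_fa_s^2}{L_s}(\sigma_s^2+\sigma_g^2).
$$

**Remark 1.** *The quantities $\Gamma_1,\Gamma_2,\Gamma_3$ are exactly those of the original theorem, and its absorption conditions imply Eq. (3), as checked in Remark 2. No ordering of the two learning rates is required. The proof is in Appendix A.*

## 5 Conclusion

The slow-fast convergence bound follows from one displacement estimate and one descent estimate in the same trajectory norm. The two blocks differ only in their projections and contraction factors. They can therefore be handled by one calculation that keeps their constants separate.

## References

Anonymous. Geometry-aware slow-fast learning for decentralized federated learning. Submission to ICLR 2027, 2026.

Yiming Chen, Liyuan Cao, Kun Yuan, and Zaiwen Wen. Sharper convergence guarantees for federated learning with partial model personalization. arXiv:2309.17409, 2023.

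Anastasia Koloskova, Nicolas Loizou, Sadra Boreiri, Martin Jaggi, and Sebastian U. Stich. A unified theory of decentralized SGD with changing topology and local updates. In *ICML*, 2020.

Xiang Li, Wenhao Yang, Shusen Wang, and Zhihua Zhang. Communication-efficient local decentralized SGD methods. arXiv:1910.09126, 2019.

Xiangru Lian, Ce Zhang, Huan Zhang, Cho-Jui Hsieh, Wei Zhang, and Ji Liu. Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent. In *NeurIPS*, 2017.

Roula Nassif, Stefan Vlaski, and Ali H. Sayed. Adaptation and learning over networks under subspace constraints, Part I: Stability analysis. *IEEE Transactions on Signal Processing*, 2020.

Angelia Nedić, Alex Olshevsky, and Wei Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization*, 2017.

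Krishna Pillutla, Kshitiz Malik, Abdelrahman Mohamed, Michael Rabbat, Maziar Sanjabi, and Lin Xiao. Federated learning with partial model personalization. In *ICML*, 2022.

Yifan Shi, Yingqi Liu, Yan Sun, Zihao Lin, Li Shen, Xueqian Wang, and Dacheng Tao. Towards more suitable personalization in federated learning via decentralized partial model training. arXiv:2305.15157, 2023.

Yuki Takezawa, Anastasia Koloskova, and Sebastian U. Stich. Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154, 2026.

Jinming Xu, Shanying Zhu, Yeng Chai Soh, and Lihua Xie. Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes. In *IEEE CDC*, 2015.

## A Convergence Analysis

### A.1 Preliminary Lemmas

**Lemma 1.** *Under Assumption 1, for every client $m$ and all $\theta,\delta$,*

$$
\sum_bh_b\|\nabla_bF_m(\theta+\delta)-\nabla_bF_m(\theta)\|^2\le2\sum_bw_b\|\delta^b\|^2, \tag{5}
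$$

$$
F_m(\theta+\delta)\le F_m(\theta)+\langle\nabla F_m(\theta),\delta\rangle+\frac{1+\chi}2\sum_bL_b\|\delta^b\|^2. \tag{6}
$$

*Proof.* Let $p=\|\delta^s\|$ and $q=\|\delta^f\|$. The two partial gradients change by at most $L_sp+L_{sf}q$ and $L_{fs}p+L_fq$. Squaring gives Eq. (5). Integrating along the segment bounds the first-order remainder by $\frac12\big(L_sp^2+L_fq^2+(L_{sf}+L_{fs})pq\big)$. Since $(L_{sf}+L_{fs})pq\le2\chi\sqrt{L_sL_f}\,pq\le\chi(L_sp^2+L_fq^2)$, Eq. (6) follows. □

**Lemma 2.** *For each block $b$ and each $Z\in\{\Theta_0,\bar\Theta\}$,*

$$
\|\Theta^b-Z^b\|_{\mathcal T}\le\frac{h_b}{1-\lambda_b}\,\|g^b\|_{\mathcal T}.
$$

*Proof.* We omit $b$. For $0\le k\le K$, Cauchy–Schwarz gives $\|\Theta_k^t-\Theta_0^t\|_M^2\le\frac{h^2}K\sum_{j<K}\|g_j^t\|_M^2$. Hence $\|\Theta-\Theta_0\|_{\mathcal T}$ and $\|\Theta_K-\Theta_0\|_{\mathcal T}$ are both at most $h\|g\|_{\mathcal T}$. This settles the case $Z=\Theta_0$.

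Let $d^t=\Theta_0^t-\bar\Theta^t$. By Eq. (2), $(I-P)W^t=W^t-P$ and $(W^t-P)\bar\Theta^t=0$, so

$$
d^{t+1}=(W^t-P)\big(d^t+\Theta_K^t-\Theta_0^t\big).
$$

Because $d^0=0$, the norm of $(d^t)_{t<T}$ is at most that of $(d^{t+1})_{t<T}$. Thus $\|d\|_{\mathcal T}\le\lambda(\|d\|_{\mathcal T}+h\|g\|_{\mathcal T})$, and

$$
\|\Theta-\bar\Theta\|_{\mathcal T}\le\|d\|_{\mathcal T}+h\|g\|_{\mathcal T}\le\frac{h}{1-\lambda}\|g\|_{\mathcal T}.\qquad\square
$$

Set $R=\sum_br_bh_b\|g^b\|_{\mathcal T}^2$. Eq. (5) and Lemma 2 give

$$
\sum_bh_b\|G_b(\Theta)-G_b(Z)\|_{\mathcal T}^2\le R\qquad\text{for }Z\in\{\Theta_0,\bar\Theta\}. \tag{7}
$$

### A.2 Joint Descent

Let $U^{b,t}=P_bG_b(\bar\Theta^t)$ and $V_k^{b,t}=P_bG_b(\Theta_k^t)$ be the projected gradients at the reference point and at the actual iterate. Note that $\|U^{b,t}\|_M^2=\Delta^{b,t}$. Since $P_bW_b^t=P_b$, the reference point moves by

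$$
\delta^{b,t}:=\bar\Theta^{b,t+1}-\bar\Theta^{b,t}=-\frac{h_b}K\sum_{k<K}\big(V_k^{b,t}+P_b\xi_k^{b,t}\big).
$$

This vector lies in the range of $P_b$, and $U^{b,t}$ is determined at the start of the round. The noises are centered and orthogonal across steps and clients. Therefore

$$
\mathbb E\langle G_b(\bar\Theta^t),\delta^{b,t}\rangle_M=-\frac{h_b}K\sum_{k<K}\mathbb E\langle U^{b,t},V_k^{b,t}\rangle_M,
$$

$$
\mathbb E\|\delta^{b,t}\|_M^2\le2h_b^2\Big(\frac1K\sum_{k<K}\mathbb E\|V_k^{b,t}\|_M^2+\frac{\sigma_b^2}{KM_b}\Big).
$$

Apply Eq. (6) to the step from $\bar\Theta^t$ to $\bar\Theta^{t+1}$, take expectations, and average over clients and rounds. The values of $F$ telescope. Using $(1+\chi)L_bh_b\le\frac14$, we get

$$
-\frac\Delta T\le\sum_bh_b\Big(-\langle U^b,V^b\rangle_{\mathcal T}+\frac14\|V^b\|_{\mathcal T}^2\Big)+N,\qquad
N:=(1+\chi)\sum_b\frac{L_bh_b^2\sigma_b^2}{KM_b}.
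$$

Now use $-2\langle U,V\rangle=\|U-V\|^2-\|U\|^2-\|V\|^2$. Projections do not increase norms, so Eq. (7) gives $\sum_bh_b\|U^b-V^b\|_{\mathcal T}^2\le R$. Hence

$$
\sum_bh_b\|U^b\|_{\mathcal T}^2\le\frac{2\Delta}T+2N+R-\frac12\sum_bh_b\|V^b\|_{\mathcal T}^2. \tag{8}
$$

### A.3 Main Convergence Theorem

*Proof of Theorem 1.* It remains to bound $R$. By Assumption 2 and Pythagoras,

$$
\|g^b\|_{\mathcal T}^2\le\|V^b\|_{\mathcal T}^2+\|(I-P_b)G_b(\Theta)\|_{\mathcal T}^2+\sigma_b^2 .
$$

The middle term is zero for $b=f$. For $b=s$, add and subtract $G_s(Z)$ with $Z$ as in Assumption 3. Eq. (7) then bounds this term by $2\sigma_g^2+2R/h_s$. Multiplying by $r_bh_b$, summing over $b$, and using $r_b\le\frac14$ yields

$$
R\le\frac14\sum_bh_b\|V^b\|_{\mathcal T}^2+\frac R2+S,\qquad S:=r_sh_s(\sigma_s^2+2\sigma_g^2)+r_fh_f\sigma_f^2 .
$$

So the last two terms of Eq. (8) sum to at most $2S$, and

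$$
\frac1T\sum_{t<T}\sum_bh_b\,\mathbb E[\Delta^{b,t}]\le\frac{2\Delta}T+2N+2S. \tag{9}
$$

Finally, substitute $h_b=a_b/(L_b\sqrt T)$. Since $1+\chi\le\frac32(1+\chi^2)$, we have $2N\le3\Gamma_1/T$. Since $L_{sf}^2,L_{fs}^2\le\chi^2L_sL_f$, we have

$$
r_b\le\frac{2(a_b^2+\chi^2a_sa_f)}{(1-\lambda_b)^2T},\qquad\text{so}\qquad
2S\le\frac1{T^{3/2}}\Big(\frac{8\Gamma_3}{(1-\lambda)^2}+4\Gamma_2\Big).
$$

Multiplying Eq. (9) by $\sqrt T$ gives Eq. (4). □

### A.4 Interpretation

**Remark 2 (The original stepsizes are covered).** Among other conditions, Anonymous (2026) requires $\mathrm Q_b\le h_b/4$, where $\mathrm Q_s,\mathrm Q_f$ are defined in Eq. (34) there. The coefficient $\tilde{\mathcal B}$ in that definition is at least $2w_s$. Dropping nonnegative terms gives

$$
\mathrm Q_s/h_s\ge\tfrac32(1+\chi^2)L_sh_s+12r_s,\qquad \mathrm Q_f/h_f\ge\tfrac32(1+\chi^2)L_fh_f .
$$

The original conditions therefore force $(1+\chi)L_bh_b\le\frac14$ for both blocks, and $r_s\le\frac1{48}$. It follows that

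$$
r_f\le2\big[(L_fh_f)^2+\chi^2(L_sh_s)(L_fh_f)\big]\le\frac{1+\chi^2}{8(1+\chi)^2}\le\frac18 .
$$

Thus Eq. (3) holds whenever the original theorem applies.

**Remark 3 (Why no drift recursion is needed).** The usual drift lemma converts gradients at the local iterates into gradients at the start of the round. Eq. (8) retains a negative multiple of $\|V^b\|_{\mathcal T}^2$, which pays for the gradients at the local iterates directly. The conversion can therefore be skipped, and the drift estimate reduces to the first line of the proof of Lemma 2.

## B Discussion of Limitations

The implemented GeoSF algorithm also changes its masks, adds a shrinkage term, and periodically averages the fast block. None of these appears in the process for which the original theorem is proved, and Theorem 1 does not cover them.

Some such restriction is necessary. Take $M=2$, $K=1$, exact gradients, and

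$$
F_m(u,v)=\tfrac12(u-1)^2+\tfrac12(v-c_m)^2,\qquad c_1=1,\quad c_2=-1 .
$$

Let $u$ be slow and $v$ fast, start both clients at $(1,0)$, and let $W^t=P$. The assumptions hold with all Lipschitz constants equal to $1$ and $\sigma_s=\sigma_f=\sigma_g=0$. The right side of Eq. (4) is then $1/\sqrt T$.

Suppose the fast block is also averaged every $n$ rounds, with $n,a_s,a_f$ fixed. Throughout the run, $u_1=u_2=1$ and $v_1=-v_2$, so each averaging resets both fast parameters to zero. For large $T$, this gives $|v_m|\le n\eta_f=na_f/\sqrt T$. Hence $\Delta^{f,t}\to1$ uniformly in $t$, and the left side of Eq. (4) tends to $a_f>0$.

In this example, the GeoSF mask rule with $\rho=\frac12$, computed over both clients, always selects $u$. Its weighting rule gives $W^t=P$, and its shrinkage term vanishes. The stated rate therefore cannot hold for the full algorithm with a fixed averaging interval.
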